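# PIECEWISE SMOOTH CONVEX MINIMIZATION IN RANDOMIZED POLYNOMIAL TIME AND ALMOST LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

## PREFACE

Lemaréchal's report [15] puts a variable metric into a bundle method. Near its end, it remarks that a full matrix is expensive to keep, and suggests that something as small as a diagonal might do. We take up the question behind this remark: must a fast method for nonsmooth minimization store a matrix?

## SUMMARY

We give a randomized method that minimizes a piecewise smooth convex function of $n$ variables over a ball, using function values only. For accuracy $\varepsilon$, its running time is polynomial in $n$ and $b\approx\log(nK/\varepsilon)$. Its storage is $O(nb\log^{16}(nb))$ bits.

Here $K$ is a regularity constant. For a maximum of $m$ smooth functions, it is polynomial in $n$, in $m$, and in a bound on the first three derivatives. For a piecewise linear function with bounded integer slopes, it does not depend on the number of pieces. No growth or nondegeneracy condition is needed.

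The result does not cover arbitrary Lipschitz convex functions, and the degree of the polynomial is large.

## ABSTRACT

Section 1 reviews what is known about storage and states the result. Section 2 verifies its hypothesis for the classes mentioned above.

Section 3 reduces minimization to the repeated renewal of a metric.

Section 4 shows that a full metric can be recomputed at will from a few stored vectors. It is the average second derivative of a gauge, kinks included, on a suitably drawn subspace of polylogarithmic dimension.

## 1. BASIC CONCEPTS

1.1. Let $n\ge2$, and let $B_R$ be the ball of radius $R$ about the origin of $\mathbb R^n$. We want to minimize a convex function $f$ over $B_1$, within $\varepsilon\in(0,1]$. We normalize $f(0)=0$.

The function is a black box. It returns $f(x)$ to a requested number of bits, and gives the same answer when asked twice. All bits used by a method count as storage, including its work space and any random bits that it wants to read again.

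1.2. For a 1-Lipschitz function, the subgradient method stores a few vectors and makes about $\varepsilon^{-2}$ calls. Cutting-plane methods of the ellipsoid type need a number of calls polynomial in $n$ and $\log(1/\varepsilon)$, but store about $n^2$ numbers. The recursive method of Blanchard, Zhang and Jaillet [7] divides this storage by $p$, at a cost exponential in $p$.

Woodworth and Srebro [20, Question 2] asked whether almost linear storage is compatible with polynomially many calls at high accuracy. Their question concerns deterministic methods and all Lipschitz convex functions.

1.3. Small storage is known to cost a polynomial factor in the number of calls [17], [6], [11], [18]. For finding a point of a convex set with a separation oracle, the loss is far greater. Blanchard [5] proved that, for $n^{-1/2}\ge\varepsilon\ge\exp(-n^{o(1)})$ and $\delta<1/4$, a randomized method with fewer than $n^{1+\delta}$ bits needs $n^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ calls. See also [21].

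1.4. A convex function is twice differentiable almost everywhere. Our hypothesis is a quantitative form of this fact. The letter $\xi$ always denotes a standard Gaussian vector.

Let $K\ge1$. A convex function $f$ on $B_3$ is *$K$-regular* if it is $K$-Lipschitz and, for each $h\in(0,1]$, there is a Borel set $E_h\subset B_2$ with two properties.

(R1) For each $x\in B_2\setminus E_h$, there is a quadratic polynomial $q$ with $\|\nabla^2q\|\le K$ and $|f-q|\le Kh^{9/4}$ on $x+B_h$.

(R2) $\Pr(x+\sigma\xi\in E_h)\le Kh^{1/4}/\sigma$ for all $x$ and all $\sigma\in(0,1]$.

We put $b=\lceil\log_2(4nK/\varepsilon)\rceil$.

**Theorem 1:** *There is a randomized method which, given $n,K,\varepsilon$ and a black box for a $K$-regular convex function $f$, finds with probability at least $2/3$ a point $x\in B_1$ such that*
$$f(x)\le\min_{B_1}f+\varepsilon .$$
*It uses $(nb)^{O(1)}$ evaluations and bit operations, and $O(nb\log^{16}(nb))$ bits of storage. The coordinates of its queries and the values it reads have $O(b)$ bits.*

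Apart from the logarithmic factor, this is the storage of one vector at the working precision. To our knowledge, no published black-box method is polynomial with subquadratic storage on this class, or even on its smooth members.

1.5. The letter $C$ denotes absolute constants. A quantity is *polynomial* if it is at most $(nb)^C$. It is *negligible* if, for any prescribed $C'$, it can be made smaller than $2^{-C'b}$ by choosing difference steps $2^{-O(b)}$ and a word length $O(b)$. A run that exceeds its time or word length is abandoned and counted as a failure.

## 2. FIELD OF APPLICATION

2.1. Only $\log K$ matters in Theorem 1, so crude estimates of $K$ are enough.

**Theorem 2:**

*(a) Let $f=\max_{i\le m}f_i$ be convex on $B_3$. Suppose that the gradients, the Hessians, and the Lipschitz constants of the Hessians of the $f_i$ are bounded by $L\ge1$. Then $f$ is $K$-regular with $K=(nmL)^C$.*

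*(b) Let $f$ be a finite maximum of affine functions whose gradients are integer vectors of length at most $L$, with $L\ge1$. Then $f$ is $K$-regular with $K=(nL)^C$.*

*(c) A sum of regular functions is regular, with the sum of their constants.*

Proof: Part (c) is immediate.

For (b), note that $f$ has at most $2L$ breakpoints on any line parallel to an axis. Let $E_h$ consist of the points of $B_2$ within $\sqrt n\,h$ of a breakpoint on one of their $n$ coordinate lines. This gives (R2). At any other point $x$, the function is differentiable and agrees with its tangent on $n$ segments, whose convex hull contains $x+B_h$. By convexity it is affine there.

For (a), we need a preliminary estimate. Given a $C^1$ function $\psi$, an index $i$, and numbers $\delta>0$ and $r\in(0,1]$, consider the points $x\in B_2$ where $\partial_i\psi(x)\ne0$ and
$$|\psi(x)|\le\delta|\partial_i\psi(x)|,\qquad |\partial_i\psi(x+te_i)-\partial_i\psi(x)|\le\tfrac12|\partial_i\psi(x)|\quad\text{for }|t|\le r. \tag{1}$$
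If two such points lie on a line parallel to $e_i$, at distance at most $r$, then their distance is at most $5\delta$. Their set therefore has length at most $25\delta/r$ on each such line. Its probability under a Gaussian of covariance $\sigma^2I$ is at most $10\delta/(r\sigma)$.

Let $\phi$ be the difference of two pieces, divided by $2L$, and suppose that $\phi$ vanishes somewhere in $x+B_h$. Put $g=|\nabla\phi(x)|$ and $a=\|\nabla^2\phi(x)\|$. Then $|\phi|\le2h(g+ah+h^2)$ on $x+B_h$. There are three cases.

- If $g\ge2\sqrt n\,h^{3/4}(a+h^{3/4})$, then (1) holds for $\psi=\phi$ and its largest partial derivative, with $\delta=4\sqrt n\,h$ and $r=h^{3/4}$.
- If this fails and $a\ge2nh^{1/2}$, let $\partial_{ij}\phi(x)$ be an entry of largest modulus. Then (1) holds for $\psi=\partial_j\phi$, with $\delta=4n^{3/2}h^{3/4}$ and $r=h^{1/2}$.
- Otherwise $|\phi|\le18n^{3/2}h^{9/4}$ on $x+B_h$.

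Let $E_h$ contain the points where one of the first two cases occurs for some pair of pieces. Then (R2) holds. Outside $E_h$, a piece active at $x$ is within $36Ln^{3/2}h^{9/4}$ of $f$ on $x+B_h$, and its Taylor polynomial gives (R1). Q.E.D.

2.2. Part (a) covers stiff smooth problems and finite minimax problems, two of the applications listed in [15]. The method is never told which piece is active. Part (b) covers Lagrangian dual functions of bounded integer programs with integer data, however many pieces they have.

2.3. Here is a combinatorial consequence. Let $\varphi$ be an integer submodular function on $n$ elements, with $\varphi(\emptyset)=0$ and $|\varphi|\le L$. Let $\hat\varphi$ be its Lovász extension [16]. Apply Theorems 1 and 2(b), with $\varepsilon=1/2$, to
$$\hat\varphi(nx)+2L\sum_i\operatorname{dist}(nx_i,[0,1]).$$
After $nx$ is clipped to the unit cube, one of its threshold sets minimizes $\varphi$. Thus $\varphi$ is minimized in randomized time polynomial in $n$ and $\log L$, with $O(nb\log^{16}(nb))$ bits, where $b=O(\log(nL))$.

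## 3. DESCENT THROUGH LEVEL SETS

3.1. We call a matrix *implicit* if its entries have $O(b)$ bits and each can be recomputed deterministically, in polynomial time, from a stored record and the black box. We shall use two classical tools.

*Factorization.* If $Q$ is implicit and symmetric, with eigenvalues between $2^{-Cb}$ and $2^{Cb}$, there is an implicit $T$ with $\frac12I\preceq T^TQT\preceq2I$. It needs $O(nb)$ additional bits of work space.

Indeed, an $n\times n$ determinant with integer entries of $O(b)$ bits has $O(nb)$ bits. Modulo a prime larger than $n$, it is obtained by Newton's identities from the traces of the powers of the matrix. These traces need only matrix-vector products. The residues for $O(nb)$ small primes are combined one at a time by the Chinese remainder theorem.

Now let $Q_j$ be the leading $j\times j$ block of $Q$. The vectors $Q_j^{-1}e_j/\langle e_j,Q_j^{-1}e_j\rangle^{1/2}$, padded with zeros, are orthonormal for $Q$. We compute their entries by Cramer's rule and round them to obtain $T$.

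*Sampling.* Let $\psi$ be convex, with polynomial Lipschitz constant, on a cube of polynomial side and dimension. The Metropolis walk on a fine grid samples the density proportional to $e^{-\psi}$ in polynomial time, within any inverse polynomial error in total variation [2]. It stores only its current and proposed positions. Since it makes polynomially many steps, sufficiently accurate Monte Carlo estimates of $\psi$ can replace exact values.

3.2. Put
$$F(x)=f(x)+10K\max(0,|x|^2-1).$$
By Theorem 2, $F$ is $2^{Cb}$-regular. Radial projection onto $B_1$ does not increase $F$, so its minimum $F^*$ equals $\min_{B_1}f$. Also,
$$B_1\subset\{F\le K\}\subset\{F\le2K\}\subset B_2 .$$

The method keeps a point $x$ and a level $\ell$. With $\Delta=\ell-F(x)$, they satisfy
$$\Delta\ge2^{-Cb},\qquad \ell+\Delta\le2K. \tag{2}$$
Let $S=\{F\le\ell\}$, and let $N_0$ be the gauge of $S-x$. Let $\omega$ consist of a random sign and a level $\ell'$ uniform in $[\ell,\ell+\Delta]$. Define
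$$N_\omega(z)=\inf\{s>0:\ F(x\pm z/s)\le\ell'\},\qquad N=\mathbb E_\omega N_\omega .$$
Then $N$ is a norm, and convexity gives
$$N_\omega(z)\le\max\{N_0(z),N_0(-z)\}\le4N(z). \tag{3}$$
Along each ray from $x$, the function $F$ crosses the level $\ell'$ with slope at least $\Delta/4$. Hence bisection evaluates $N_\omega$ with negligible error.

We say that $Q$ is a *metric of ratio $\kappa$* for $N$ if
$$\langle z,Qz\rangle\le N(z)^2\le\kappa^2\langle z,Qz\rangle\quad\text{for all }z.$$

3.3. The following result is proved in Section 4.

**Theorem 3:** *Suppose that (2) holds, that $\kappa$ and $1/\eta$ are polynomial, and that an implicit metric $Q$ of ratio $\kappa$ for $N$ is given. In polynomial time, and with probability at least $1-\eta$, one can construct an implicit metric of ratio at most $(n\log(2\kappa)/\eta)^C$, where this exponent does not depend on the bound for $\kappa$. The construction and the new record need $O(nb\log^{16}(nb))$ bits. The entries of the new metric are computed without using $Q$.*

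The last assertion prevents the cost of recomputation from multiplying at each iteration. The outer method can then be an ordinary randomized descent, in the spirit of [4] and [13].

Proof of Theorem 1: Let $i_{\max}=Cnb$, with $C$ large, and put $\eta=1/(100i_{\max})$ and $\alpha=\eta/(4n^2)$. Start from $x=0$, $\ell=K$ and $Q=I/64$, which has ratio 8. Repeat the following at most $i_{\max}$ times.

*Step 1.* Draw $x^+$ uniformly in $S$, within $\eta$ in total variation. If $\ell-F(x^+)\le\eta\varepsilon/n$, stop and return the projection of $x^+$ onto $B_1$.

*Step 2.* Replace $\ell$ by $(\ell+F(x^+))/2$ and $x$ by $x^+$. Apply Theorem 3 to $\alpha^2Q/16$ and the new norm. Erase the old record.

We show that, with high probability, the inclusion $x+\alpha(S-S)\subset S$ is maintained. It holds at the start.

For any $y\in S$, a uniform point belongs to $y+(1-\theta)(S-y)$ with probability $(1-\theta)^n$. First let $y$ be the centroid, which satisfies $y+(S-S)/(n+1)\subset S$. With probability at least $1-\eta$ we get
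$$x^++\frac{\eta}{n(n+1)}(S-S)\subset S .$$
The new level set lies between $(x^++S)/2$ and $S$. The inclusion is therefore preserved, with room for rounding errors.

By (3), $N$ lies between $1/4$ and $1/\alpha$ times the gauge of $S-S$. Consecutive norms thus satisfy $\alpha N/4\le N^+\le8N/\alpha$, and the ratio deteriorates by at most $32/\alpha^2$ between two renewals. The ratio produced by Theorem 3 depends on the previous one only through its logarithm, so all ratios stay below a fixed polynomial.

Step 1 is then polynomial. In the coordinates given by $T$, sample $z$ with density proportional to $e^{-N_0}$. Put $x^+=x+u^{1/n}z/N_0(z)$, with $u$ uniform in $[0,1]$.

Next let $y$ be a minimizer. With probability at least $1-\eta$,
$$\ell-F(x^+)\ge\eta(\ell-F^*)/n,$$
so stopping implies $F(x^+)\le F^*+\varepsilon$. If the method does not stop, (2) is preserved.

Finally, with probability at least $1/2$ we have $\ell-F(x^+)\ge(\ell-F^*)/(2n)$, and then $\ell-F^*$ is multiplied by at most $1-1/(4n)$. Hence the method stops within $i_{\max}$ iterations with probability at least $0.9$. The other failures have total probability at most $4\eta i_{\max}=0.04$. Q.E.D.

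## 4. A NEW METRIC

### 4.1. Motivation

Store $k$ vectors, the columns of $Z=(z_1,\dots,z_k)$. All points $Zc$ can then be visited again without any matrix. Blanchard [5, Section 3.1] observed, on polyhedral examples, that a few stored vectors can give access to many subgradients in this way.

Subgradients will not suffice here, since for a Euclidean norm they span only $k$ dimensions on such a subspace. We use second derivatives instead. The difficulty is to prevent them from having a large common kernel on the subspace.

For this purpose we draw $Z$ from a Gibbs law. Its potential turns out to be almost quadratic in $z_1$, with a matrix determined by the other columns. This potential confines $z_1$ in every direction, so the matrix must have almost full rank. Repetition will deal with the remaining directions.

For the analysis only, we choose coordinates by John's theorem so that
$$|z|\le N(z)\le\sqrt n\,|z|. \tag{4}$$
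This change of coordinates and its inverse have norms at most $2^{Cb}$, so negligible quantities remain negligible. We have $\kappa^{-2}I\preceq Q\preceq nI$.

### 4.2. Justification

Write $Z'=(z_2,\dots,z_k)$. Let $c$ and $c'$ be uniform on the unit spheres of $\mathbb R^k$ and $\mathbb R^{k-1}$. Let $\psi$ be a $C^2$ function with bounded Hessian, which is 1-Lipschitz for $N$. Put
$$V(Z)=k\,\mathbb E_c\psi(Zc),\qquad \bar H=\mathbb E_{c'}\nabla^2\psi(Z'c').$$
We write $\nabla_1$ for the gradient with respect to $z_1$.

**Theorem 4:** *Let $k\ge2\log_2n+7$. Let $Z$ be random and square integrable, with a law invariant under $Z\mapsto ZO$ for every orthogonal $O$. For every measurable vector $u(Z)$ with $U^2=\mathbb EN(u)^2<\infty$,*
$$\bigl|\mathbb E\langle\nabla_1V-\bar Hz_1,\ u\rangle\bigr|\le CU\,\frac{\log^4n}{\sqrt k}.$$

The use of spherical harmonics to compare a sphere with its equators goes back at least to [14]. The interpolation between two bounds follows the idea of Pisier's estimate, which is stated in 4.4.

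Proof: For $|s|\le1$, put
$$\phi(s)=\mathbb E\bigl\langle\nabla\psi\bigl(sz_1+\sqrt{1-s^2}\,Z'c'\bigr),\ u(Z)\bigr\rangle .$$
Then $|\phi|\le U$, and
$$\mathbb E\langle\bar Hz_1,u\rangle=\phi'(0),\qquad \mathbb E\langle\nabla_1V,u\rangle=k\,\mathbb E[c_1\phi(c_1)]. \tag{5}$$

We first show that $\phi$ is very smooth. Replace $Z$ by $ZO$, with $O$ uniformly distributed. For fixed $Z$, put
$$g(c)=\nabla\psi(Zc),\qquad \hat u(e)=\mathbb E_O[u(ZO)\mid Oe_1=e].$$
Then $\phi(s)=\mathbb E\langle g(c),\hat u(e)\rangle$, where $(c,e)$ is a uniform pair of unit vectors with scalar product $s$.

Expand $g$ and $\hat u$ in spherical harmonics. The Funk–Hecke formula, the Cauchy–Schwarz inequality and (4) give
$$\phi=\sum_d a_dP_d,\qquad \sum_d|a_d|\le\sqrt n\,U,$$
where $P_d$ is the Gegenbauer polynomial for $\mathbb R^k$, normalized by $P_d(1)=1$. Laplace's formula reads
$$P_d(s)=\mathbb E\bigl(s+\mathrm i\theta\sqrt{1-s^2}\bigr)^d,$$
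where $\theta\in[-1,1]$ has density proportional to $(1-\theta^2)^{(k-4)/2}$. Both formulas are in [3, Chapter 2].

For real $|s|\le1/2$, the bracket has modulus at most $1-\frac38(1-\theta^2)$. Its derivative has modulus at most 2 for complex $|s|\le0.7$. So the bracket has modulus at most 1 on the disc of radius $(1-\theta^2)/8$ about $s$.

Take $j=\lceil\log_2n\rceil+1$. Cauchy's estimate gives, for every $d$,
$$|P_d^{(j)}(s)|\le j!\,8^j\,\mathbb E(1-\theta^2)^{-j}=j!\,8^j\prod_{i=1}^j\frac{k-1-2i}{k-2-2i}\le j!\,16^j .$$
Consequently, for $|s|\le1/32$, the function $\phi$ differs from its Taylor polynomial of degree $j-1$ by at most
$$\sqrt n\,U(16|s|)^j\le U(32s)^2 .$$
This polynomial is bounded by $2U$ on that interval. By Markov's inequality for polynomials, its first two derivatives are at most $Cj^4U$ there. Hence
$$|\phi(s)-\phi(0)-s\phi'(0)|\le Cj^4Us^2 .$$
The same bound holds for $|s|>1/32$, because $|\phi|\le U$. Insert it in (5), and use $\mathbb Ec_1=0$, $\mathbb Ec_1^2=1/k$ and $\mathbb E|c_1|^3\le Ck^{-3/2}$. Q.E.D.

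### 4.3. The Algorithm

We first define the matrix attached to a stored pair $(Z',v)$, where $v$ is a short vector. All operations in this subsection are in the original coordinates. Let $h=2^{-O(b)}$, and let $\nu=2^{O(b)}$ be an integer with $\nu\ge h^{-3}$.

One *sample* uses the following independent variables: $\omega$ and $c'$ as above; $t$ uniform in $[0,1]$; $\theta$ uniform in $[-1,1]$; and $w$, the sum of four independent uniform points of $[-h,h]^n$. Put $z=Z'c'$. The sample is $X=X'+X''$, where the two terms are as follows.

- The term $X'$ is the matrix of central second differences of $N_\omega$ at $z+tv$, with step $h$, plus $h^{1/5}I$.
- For $X''$, let $g_i=\nabla N_\omega(z+w+iv/\nu)$ for $0\le i\le\nu$, and $y_i=g_{i+1}-g_i$. These gradients exist almost surely, and $\langle v,g_i\rangle$ is nondecreasing. Search by bisection for an index with $\langle v,g_i\rangle\le\theta<\langle v,g_{i+1}\rangle$, and put
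$$X''=\frac{2\,y_iy_i^T}{\langle v,y_i\rangle^2}.$$
If there is no such index, put $X''=0$.

Thus $X'$ measures smooth curvature, while the bisection finds kinks. If $N(v)\le1/4$, the mean of $X''$ over $\theta$ is $\sum_iy_iy_i^T/\langle v,y_i\rangle$, a sum of the rank-one terms familiar from the BFGS formula. In all cases the mean is at most this sum. Terms with $\langle v,y_i\rangle=0$ have $y_i=0$ and are omitted.

A sample is a function of a uniform point of a cube of dimension $O(n+k)$. We store two independent such points $a_0,a_1$, called the *seed*. The points $a_0+ja_1\bmod1$, for $j=1,\dots,m_0$, are uniform and pairwise independent. Let $G$ be the average of the corresponding $m_0$ samples, where $m_0$ is polynomial.

*Precision.* The $g_i$ are computed by central differences with a step $h'$. By convexity, the error in one coordinate is at most the variation of that partial derivative across the step. The mean of this variation over $w$ is at most $2^{Cb}h'/h$.

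Choose $h'$ after $h$ and $\nu$. Then, outside an event of negligible probability, all $\nu+1$ gradients have errors that are negligible even when multiplied by $\nu^6$. Except with probability $C/\nu$, the number $\theta$ is at least $\nu^{-2}$ away from every $\langle v,g_i\rangle$. The bisection then finds the correct index, and $\langle v,y_i\rangle\ge\nu^{-2}$.

The word length is chosen last. The gauges are Lipschitz, so rounding $Z'$, $v$ and the seed has a negligible effect on the differences. After adding a negligible multiple of $I$, the computed matrix therefore dominates the exact $G$ and is negligibly close to it, outside an event of negligible probability. It is an implicit matrix. We analyze the exact $G$ below.

The remaining parameters are
$$\Lambda=\lceil C_0\log(n\kappa/\eta)\rceil,\qquad \lambda=C_1\log n,\qquad k=C_2\Lambda^{14},\qquad \tau=\frac1{2\lambda^2n^2}.$$
The large integers $C_1,C_2,C_0$ are chosen in this order. We also use a small number $\zeta$, with $1/\zeta$ polynomial.

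**Step 0.** Put $M=\tau Q$, $r=n$ and $a=1$.

**Step 1.** Put $\beta=\Lambda r/a$. Make $C\Lambda$ independent *trials*. In each trial, draw $Z$ with density proportional to
$$\exp\Bigl(-\tfrac12\sum_{i=1}^k\langle z_i,Mz_i\rangle-k\beta\,\mathbb E_cN(Zc)\Bigr). \tag{6}$$
Independently draw $v=\zeta T\xi$ and a seed. Store $Z'$, $v$ and the seed.

**Step 2.** Add to $M$ the matrices $\beta G$ of these trials. Replace $r$ by $r/\lambda$ and $a$ by $\lambda a$. If $r\ge1$, go to Step 1.

**Step 3.** Return a multiple of $M-\tau Q$.

No matrix is ever written down. Step 2 only lengthens the record.

### 4.4. Convergence

We say that a positive definite matrix $M$ has *type $(r,a)$* if there is an $n\times d$ matrix $L$ such that
$$d\ge n-r,\qquad L^TML\succeq I,\qquad \mathbb EN(L\xi)^2\le a^2 .$$
Increasing $M$ preserves its type. Taking $d=0$ shows that $\tau Q$ has type $(n,1)$.

We shall use three known results.

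- *Borell's inequality* [8]. Under a log-concave law, $\mathbb EN^2\le C(\mathbb EN)^2$.
- *Pisier's estimate* [19, Chapter 2]. If $\Phi:\mathbb R^n\to\mathbb R^n$ and $L=\mathbb E[\Phi(\xi)\xi^T]$, then $\mathbb EN(L\xi)^2\le C\log^2n\;\mathbb EN(\Phi(\xi))^2$.
- *Monotone transport* [9], [10], [12]. If $W$ is $C^2$ and strongly convex, there is a Lipschitz $C^1$ diffeomorphism $\Phi$ of $\mathbb R^n$, with symmetric positive definite Jacobian, such that $\Phi(\xi)$ has density proportional to $e^{-W}$. It is unique, and depends measurably on parameters of $W$.

Consider one trial. From now on, $V$ and $\bar H$ are those of 4.2 for the smooth convex function
$$\psi(z)=\mathbb E_{t,w}N(z+tv+w).$$

**Theorem 5:** *Suppose that $M\succeq\tau Q$ has type $(r,a)$, with $r,a\ge1$. With probability at least $0.85$, the matrix $A=M+\beta\bar H$ has type $(r/\lambda,\lambda a/2)$.*

Proof: We have $\beta\le\Lambda n$. For $\zeta$ small, with probability $0.99$ the vector $v$ is so short that $|\psi-N|\le1/(200k\Lambda n)$ everywhere. Fix such a $v$. Replacing $N$ by $\psi$ in (6) changes the law by at most $0.02$ in total variation. We work with this modified law, which is invariant under $Z\mapsto ZO$.

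*The size of $z_1$.* Let $L_0$ be a matrix showing that $M$ has type $(r,a)$. Multiplication on the right by a contraction does not increase $\mathbb EN(L_0\xi)^2$, so we may suppose that $L_0^TML_0=I$. Complete $L_0$ by columns $L_1$ to a basis orthonormal for $M$.

Under the Gaussian factor of (6), $Z=L_0\Xi_0+L_1\Xi_1$, where $\Xi_0,\Xi_1$ are independent standard Gaussian matrices and $\Xi_1$ has at most $rk$ entries. With probability at least $1/2$, we have $\mathbb E_cN(L_0\Xi_0c)\le2a$.

By the choice of $C_0$, each entry of $\Xi_1$ has modulus at most $\sqrt\tau/(\kappa nk)$ with probability at least $e^{-\Lambda}$. When all do, $N(L_1\Xi_1c)\le1$ for every unit $c$. On both events together, $V\le4ka$. Hence the Gaussian mean of $e^{-\beta V}$ is at least
$$\tfrac12e^{-\Lambda rk-4k\beta a}\ge e^{-6k\beta a}.$$
Under the modified law, it follows that $\Pr(V\ge(6+s)ka)\le e^{-s}$ for $s\ge0$. Since $Zc$ has the law of $z_1$, which is log-concave, Borell's inequality gives
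$$\mathbb EN(z_1)^2\le Ca^2. \tag{7}$$

*A test field.* Condition on $Z'$, and use coordinates in which $A=I$. Let $\Phi$ be the monotone transport onto the conditional law of $z_1$, so that $z_1=\Phi(\xi)$. The matrix
$$L=\mathbb E_\xi\nabla\Phi=\mathbb E_\xi[\Phi(\xi)\xi^T]$$
is symmetric positive definite. Let $\Pi$ be its spectral projection for the eigenvalues below $1/2$, and put
$$u=L\,\Pi\,\Phi^{-1}(z_1).$$
Matrix inversion is convex, so $\mathbb E_\xi(\nabla\Phi)^{-1}\succeq L^{-1}$. Since $L\Pi\succeq0$, we obtain
$$\mathbb E_\xi\operatorname{div}u\ge\operatorname{rank}\Pi,\qquad \mathbb E_\xi\langle Az_1,u\rangle=\operatorname{tr}(L^2\Pi)\le\tfrac14\operatorname{rank}\Pi .$$
Integration by parts gives
$$\mathbb E_\xi\operatorname{div}u=\mathbb E_\xi\langle Mz_1+\beta\nabla_1V,\ u\rangle .$$
This is justified with cutoff functions, because $\operatorname{div}u\ge0$ and $u$ is square integrable. Subtracting, and averaging over $Z'$, we find
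$$\tfrac34\,\mathbb E\operatorname{rank}\Pi\le\beta\,\mathbb E\langle\nabla_1V-\bar Hz_1,\ u\rangle. \tag{8}$$

By Pisier's estimate and (7),
$$\mathbb EN(u)^2=\mathbb EN(L\Pi\xi)^2\le\mathbb EN(L\xi)^2\le Ca^2\log^2n .$$
Theorem 4 and (8) therefore give
$$\mathbb E\operatorname{rank}\Pi\le C\Lambda r\,\frac{\log^5n}{\sqrt k}\le\frac r{20\lambda}.$$
With probability at least $0.9$ over $Z'$, we thus have both $\operatorname{rank}\Pi\le r/\lambda$ and $\mathbb E_\xi N(2L\xi)^2\le(\lambda a/2)^2$. The restriction of $2L$ to $\ker\Pi$ then shows that $A$ has the required type. Q.E.D.

It remains to compare $\bar H$ with the matrix $G$ that is actually computed. Put
$$1/\sigma=2n\bigl(1+\|M\|^{1/2}+k\beta\bigr).$$
When $\|M\|$ has a known polynomial bound, we can choose $\zeta$ so that the covariance of $v$ is at most $\sigma^2I$. This covariance is at least $\zeta^2I/(2n)$.

**Theorem 6:** *Suppose that $M\succeq\tau Q$ and that $\|M\|$ is polynomial.*

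*(a) Outside an event of negligible probability, $G\succeq0$. The integral of $\operatorname{tr}G$ outside that event is at most $Cn/\sigma$.*

*(b) For a suitable polynomial $m_0$, we have $\beta\bar H\preceq\beta G+\tau Q$ with probability at least $0.9$.*

Proof: Put $p=z+tv$, and let $H$ be the Hessian at $p$ of $\mathbb E_wN_\omega(\cdot+w)$. Thus $\bar H=\mathbb E[H\mid Z,v]$.

*Reduction to a Gaussian point.* The point $z=Z'c'$ has the law of $z_1$. The density $\rho$ in (6), viewed as a function of $z_1$, satisfies
$$\tfrac12\bigl(\rho(z_1+y)+\rho(z_1-y)\bigr)\ge\rho(z_1)\exp\bigl(-\tfrac12\langle y,My\rangle-k\beta N(y)\bigr).$$
Average over $y=\sigma\xi$ and use Jensen's inequality. The density of $z$ is then at most three times the density of $z+\sigma\xi$. To bound the mean of a nonnegative quantity, we may therefore suppose that $z=z_0+\sigma\xi$, with $z_0$ fixed and $\xi$ independent of $v,\omega,t,w$.

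*Two integrals.* Let $\chi$ be convex, $C^3$, and $4\sqrt n$-Lipschitz, as our smoothed gauges are. Write
$$e_2(H)=\tfrac12\bigl((\operatorname{tr}H)^2-\operatorname{tr}H^2\bigr).$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\nabla^2\chi\le4n/\sigma,\qquad \mathbb E\bigl[|\xi|\operatorname{tr}\nabla^2\chi\bigr]\le4\sqrt n\,(n+1)/\sigma .$$
Moreover, $2e_2(\nabla^2\chi)$ is the divergence of the field $(\operatorname{tr}\nabla^2\chi)\nabla\chi-\nabla^2\chi\,\nabla\chi$, whose length is at most $4\sqrt n\operatorname{tr}\nabla^2\chi$. Another integration by parts yields
$$\mathbb E\operatorname{tr}H\le Cn/\sigma,\qquad \mathbb E\,e_2(H)\le Cn^2/\sigma^2 . \tag{9}$$
These bounds hold for each fixed $v$.

For a smooth convex function, $|y_i|^2/\langle v,y_i\rangle$ is at most the integral of the trace of the Hessian over $i/\nu\le t\le(i+1)/\nu$. Mollification and Fatou's lemma therefore give
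$$\mathbb E\sum_i\frac{|y_i|^2}{\langle v,y_i\rangle}\le Cn/\sigma. \tag{10}$$

*The second differences.* We claim that, except with negligible probability,
$$H\preceq X'\preceq H+2h^{1/5}I \tag{11}$$
in the original coordinates, which we use until (11) is proved.

After discarding an event of negligible probability, we may suppose that $2^{-Cb}\le|p|\le2^{Cb}$. The ray defining $N_\omega(p)$ meets its level surface at $\bar x=x\pm sp$, where $s=1/N_\omega(p)$ lies between $2^{-Cb}$ and $2^{Cb}$. Because the level is uniform, $s$ has density at most $2^{Cb}$, given $p$ and the sign.

Let $h_1=2^{Cb}h$. Apply (R2) for $F$ to the Gaussian point $x\pm sp$ with $s$ fixed, and integrate over $s$. This gives $\Pr(\bar x\in E_{h_1})\le2^{Cb}h^{1/4}$.

If $\bar x\notin E_{h_1}$, take $q$ from (R1). For small $h$, its slope along the ray is at least $\Delta/8$. By the implicit function theorem, the equation $q(x\pm p'/\gamma)=\ell'$ defines near $p$ a function $\gamma(p')$ whose first three derivatives are at most $2^{Cb}$. On $p+[-4h,4h]^n$, this function differs from $N_\omega$ by at most $2^{Cb}h^{9/4}$.

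On that cube, $N_\omega$ is thus within $2^{Cb}h^{9/4}$ of a quadratic. Both $H$ and the second differences are within $2^{Cb}h^{1/4}$ of the Hessian of this quadratic. This proves (11).

Since $m_0$ is polynomial, (11) holds for all samples outside an event of negligible probability. Part (a) now follows from (9) and (10).

*The lower bound.* We return to the coordinates (4). It suffices to prove $\bar H\preceq G+\delta I$, where $\delta=\tau/(\beta\kappa^2)$. We choose polynomial numbers $P_1$, and then $P_2$ and $P_3$, and distinguish three events.

1. Suppose that $\operatorname{tr}H\le P_2$. Then $H\preceq X'$ by (11). The samples violating (11) contribute a negligible amount to the mean of $H$ on this event.

2. Suppose that $\operatorname{tr}H>P_2$ and $\langle v,Hv\rangle<\operatorname{tr}H/P_1$. Then $v$ has a component of modulus at most $\sqrt{n/P_1}$ along the leading eigenvector of $H$. In the Gaussian reduction, given $p,t,\omega$, the vector $v$ is Gaussian with covariance at least $\zeta^2I/(4n)$. So the contribution of this event to $\mathbb E\operatorname{tr}H$ is at most $Cn^2/(\sigma\zeta\sqrt{P_1})$.

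3. On the remaining event, write $H=Y+R$ with $Y=Hvv^TH/\langle v,Hv\rangle$. Then $R\succeq0$. Diagonalizing $H$ gives
$$\operatorname{tr}R\le\frac{e_2(H)|v|^2}{\langle v,Hv\rangle}\le\frac{P_1}{P_2}\,e_2(H)|v|^2,$$
whose mean is small by (9). This is an elementary quantitative relative of Alberti's rank-one theorem [1].

It remains to treat $Y$ on the third event. The smoothed gauge has third derivatives at most $2^{Cb}/h^2$. So, if $i/\nu\le t<(i+1)/\nu$, the vector $Hv$ differs negligibly from $\nu\,\mathbb E_wy_i$.

Let $u$ be a unit vector and $\mu=\langle u,Hv\rangle/\langle v,Hv\rangle$. Then $|\mu|\le\sqrt{P_1}$, and
$$\langle u,Yu\rangle=2\mu\langle u,Hv\rangle-\mu^2\langle v,Hv\rangle .$$
Also,
$$2\mu\langle u,y_i\rangle-\mu^2\langle v,y_i\rangle\le\frac{\langle u,y_i\rangle^2}{\langle v,y_i\rangle}\,\mathbf 1\{|y_i|\le P_3\langle v,y_i\rangle\}+\frac{2\sqrt{P_1}}{P_3}\,\frac{|y_i|^2}{\langle v,y_i\rangle}.$$
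Multiply by $\nu$ and average over $w$ and $t$. When $N(v)\le1/4$, the first term on the right gives the mean of $\langle u,X''u\rangle$ over the event $\operatorname{tr}X''\le2P_3^2$. The second term does not depend on $u$, and has small mean by (10).

Define $X^\circ$ by keeping $X'$ only when (11) holds and $\operatorname{tr}H\le P_2$, and keeping $X''$ only when $\operatorname{tr}X''\le2P_3^2$. We have shown that, when $N(v)\le1/4$,
$$\bar H\preceq\mathbb E[X^\circ\mid Z,v]+\mathcal R\,I,$$
where $\mathcal R\ge0$, and $\mathbb E\mathcal R\le\delta/100$ for suitable $P_1,P_2,P_3$. The condition on $v$ has probability at least $0.99$.

Finally, $X^\circ\succeq0$ and $\operatorname{tr}X^\circ\le P_2+1+2P_3^2$. Given $(Z,v)$, the samples are pairwise independent. By Chebyshev's inequality in the Frobenius norm, for a polynomial $m_0$ the average of the $X^\circ$ is within $\delta/2$ of its conditional mean with probability $0.99$. This average is at most $G$ when all samples satisfy (11). Since $\mathcal R\le\delta/2$ with probability at least $0.98$, part (b) follows. Q.E.D.

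Proof of Theorem 3: There are at most $\Lambda$ passes through Step 1, and at most $C\Lambda^2$ trials in all.

We first bound $M$ from above. At the start $\|M\|\le1$. By Theorem 6(a) and Markov's inequality, except with total probability $\eta/3$, every pass satisfies
$$\|M^+\|\le\|M\|+P_0\bigl(\|M\|^{1/2}+P_0\bigr)\le\bigl(\|M\|^{1/2}+P_0\bigr)^2,$$
with $P_0=(n\Lambda/\eta)^C$. By induction, $\|M\|^{1/2}\le2\Lambda P_0$ throughout. This is the polynomial bound used to choose $\zeta$ and $m_0$.

It also follows that $\tau Q\preceq M\preceq(2\Lambda P_0\kappa)^2Q$. In the coordinates given by $T$, the law (6) is therefore concentrated on a cube of polynomial side, on which its potential has polynomial Lipschitz constant. By 3.1, all the $Z$ can be drawn in polynomial time, with total error at most $\eta/3$.

Next suppose that $M$ has type $(r,a)$ at the beginning of a pass. With probability at least $1/2$, a given trial satisfies the conclusions of Theorems 5 and 6(b). Then
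$$A\preceq M+\beta G+\tau Q\preceq2M^+,$$
so $M^+$ has type $(r/\lambda,\lambda a)$. Except with probability $\eta/3$, every pass contains such a trial.

At the end, $r<1$ and $a\le\lambda n$. The matrix $L$ in the definition of type is then square and invertible, and
$$N(Ly)^2\le|y|^2\,\mathbb EN(L\xi)^2\le a^2\langle Ly,MLy\rangle\quad\text{for all }y.$$
Since $a^2\tau\langle z,Qz\rangle\le N(z)^2/2$, we conclude that
$$\frac{N(z)^2}{2\lambda^2n^2}\le\langle z,(M-\tau Q)z\rangle\le(2\Lambda P_0)^2N(z)^2 .$$
After scaling and rounding, $M-\tau Q$ is a metric of the stated ratio. It is a sum of matrices $\beta G$, and none of these refers to $Q$ or $T$.

Each trial stores $k$ vectors and a seed, with $O(b)$ bits per number. The whole record has $O(\Lambda^2knb)=O(nb\log^{16}(nb))$ bits. Subroutines are nested to a bounded depth, and each needs $O(knb)$ bits of work space. Q.E.D.

### 4.5. Variants and Limits

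Repeating the method $O(\log(1/\delta))$ times and keeping the best point reduces the probability of failure to $\delta$. This needs only one more stored point and a counter.

Theorems 4 and 5 hold for every norm. Regularity is used only in (11), where second differences along fixed axes must give the Hessian with exponentially small error. For an arbitrary Lipschitz convex function we have no such estimate. Theorem 1 therefore gives a positive answer to the question of [20] for randomized methods and functions with $\log K=O(\log(n/\varepsilon))$, and does not settle it in full generality.
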